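\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\GT}{\hat M_k^G}
\newcommand{\MD}{\hat M_k^D}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Good-Turing Can Be Beaten for Free Exactly Where\\ an Inequality Between Frequencies is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{missing mass} is the probability that the next data point belongs to a class that a sample of size $n$ has not shown. Its standard estimator, due to Good and Turing, is admissible and asymptotically minimax. Yet Lee and B\"ohme report smaller mean squared errors (MSE) for estimators tailored to the sample. We determine when such an improvement is \emph{free}, that is, not paid for at any other distribution.
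We construct an explicit estimator whose MSE, for large $n$, is at most that of Good-Turing plus $\exp(-n^{1/11})$ at \emph{every} distribution. Its MSE is smaller by a constant factor whenever the probabilities take boundedly many values of order $1/n$.
We then characterize the limiting shapes of distributions at which a free improvement exists: some universal inequality between the frequencies of frequencies must be tight. This rules out Dirichlet populations and power laws. When all probabilities are $O(1/n)$, our one estimator improves on Good-Turing wherever any estimator can do so for free.
The construction and the characterization also hold for the mass of the classes seen $k$ times, where a closed-form correction reduces the MSE at a uniform distribution to a fraction $O(1/k)$ of Good-Turing's, again for free.
\end{abstract}

\section{Introduction}

Can a sample tell us which estimator to apply to it? The Good-Turing formula for the missing mass is the same for every distribution. \citet{lee} propose instead to search, given only the sample, for a formula that suits the distribution at hand, and they report an MSE of about 80\% of Good-Turing's on a set of benchmarks. Benchmarks cannot settle the question, because an estimator may gain on them and lose elsewhere. A user who does not know the distribution needs a gain that comes with no such loss. We show that gains of this kind exist, and we find where.

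\subsection{Background}

Let $X^n=\langle X_1,\dots,X_n\rangle$ be independent draws from an unknown distribution $p$ on a countable set of classes. Let $N_x$ be the count of class $x$, let $\Phi_j$ be the number of classes with count $j\ge1$, and let $f_j=\E\Phi_j$. We call $\Phi=(\Phi_j)_{j\ge1}$ the \emph{profile}. Throughout, $k\ge0$ is fixed. The total mass of the classes seen $k$ times and its Good-Turing (GT) estimator \citep{good} are
\[
M_k=\sum_x p_x\ind(N_x=k),\qquad \GT=\frac{k+1}{n}\,\Phi_{k+1}.
\]
The missing mass is $M_0$. An \emph{estimator} is, for each $n$, a possibly randomized function of $X^n$ that does not depend on the names of the classes. Its risk is $\MSE(\hat M,p)=\E(\hat M-M_k)^2$.

\textbf{Worst-case optimality of GT}. For $k=0$, the worst-case MSE of GT is $(0.608\ldots+o(1))/n$ \citep{rajaraman,acharya}. \citet{yia} recently proved that no estimator has a smaller constant. \citet{yib} determined the minimax order for every $k\ge1$.

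\textbf{Efficiency and admissibility of GT}. When the class abundances are drawn independently from an unrestricted mixing law, GT is asymptotically efficient \citep{zhang}; see \citet{tierney} for earlier results on mixtures. \citet{cohen} proved that $\hat M_0^G$ is inadmissible when the number of classes has a known bound, but \emph{admissible} when it is unrestricted. No estimator is then at least as good everywhere and better somewhere.

\textbf{Improvements under assumptions}. GT can be improved if $p$ is known to be uniform \citep{esty86,acharya}. Closest to our work, \citet{yia} assume that $p$ is within a given relative tolerance of uniform. They show that the minimax constant drops exactly when the tolerance is polynomially small in $n$. The guarantees for their estimators concern distributions within that tolerance. \citet{painsky} optimizes a bound on the worst-case risk. \citet{besting} improve on GT in a different problem, the estimation of all of $p$ under Kullback-Leibler regret.

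\textbf{Distribution-specific estimation}. \citet{lee} choose the coefficients of a linear estimator by minimizing an estimate of its MSE. Their whole procedure, search included, is an estimator in our sense. They evaluate the discovered formulas empirically and prove no comparison with GT.

\subsection{Contribution of the Paper}

Define
\[
\Gain_n(\hat M,p)=n\big[\MSE(\GT,p)-\MSE(\hat M,p)\big].
\]
We call $\hat M$ \emph{safe} if $\liminf_n\inf_p\Gain_n(\hat M,p)\ge0$. We say that $\hat M$ \emph{beats GT} along a sequence $p^{(n)}$ if $\limsup_n\Gain_n(\hat M,p^{(n)})>0$. Since GT has MSE $O(1/n)$, this is an improvement by a constant factor.

The \emph{shape} of $p$ is the probability measure $\nu_{n,p}=\sum_xp_x\delta_{np_x}$ on $[0,\infty]$. A sequence $p^{(n)}$ \emph{has shape} $\nu$ if $\nu_{n,p^{(n)}}\to\nu$ weakly. Every sequence has a subsequence with a shape. We call $\nu$ \emph{nondegenerate} if $\nu((0,\infty))>0$. For $h=(h_j)_{j\ge1}$, with $h_0=0$, put
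\[
H_h(\lambda)=e^{-\lambda}\sum_{j\ge1}h_j\frac{\lambda^{j-1}}{j!},\qquad
y_j(\nu)=\int_{[0,\infty)}e^{-\lambda}\frac{\lambda^{j-1}}{j!}\,d\nu,\qquad m(\nu)=(k+1)y_{k+1}(\nu).
\]
At $\nu=\nu_{n,p}$, the numbers $y_j$ and $m$ approximate $f_j/n$ and $\E M_k$. We call $h$ \emph{valid} if $H_h\ge0$ on $[0,\infty)$. A finitely supported valid $h$ gives an inequality $\ip hy=\int H_h\,d\nu\ge0$ that holds for every distribution.

Firstly, we turn these inequalities into an estimator. Let $\mathcal H_J$ be the set of valid $h$ with $h_{k+1}-h_k=1$, $|h_j|\le J$ for all $j$, and $h_j=0$ for $j>J$. The \emph{slack} of $p$ and its scaled sample version are
\[
s_J(p)=\sqrt n\min_{h\in\mathcal H_J}\ip h{y(\nu_{n,p})}\ \ge0,\qquad
U_J=\frac1{J^2\sqrt n}\min_{h\in\mathcal H_J}\ip h\Phi .
\]
With the convention $e^{-1/0}=0$, our estimator is
\begin{equation}\label{eq:MD}
\MD=\GT+\frac1{8\sqrt n}\sum_{J=k+2}^{\lfloor\ln n\rfloor}\frac1{J^4}\exp\Big(-U_J-\frac1{\GT}\Big).
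\end{equation}

\begin{theorem}\label{thm:dom}
For all $n\ge n_0(k)$ and every distribution $p$, with $m=m(\nu_{n,p})$,
\[
\MSE(\MD,p)\ \le\ \MSE(\GT,p)-\frac{m\,e^{-1/m}}{24\,n}\sum_{J=k+2}^{\lfloor\ln n\rfloor}\frac{e^{-s_J(p)/J^2}}{J^6}+e^{-n^{1/11}}.
\]
\end{theorem}

If the $np_x$ take boundedly many values, bounded away from $0$ and $\infty$, then $s_J=0$ for a fixed $J$ (Section~\ref{sec:ineq}). Hence $\MD$ is safe and beats GT on such distributions, without being told anything about them. For $k=0$, the theorem of \citet{cohen} shows that the last term cannot be dropped. So GT is admissible, but only by a margin smaller than every power of $n$.

Secondly, we show that tight inequalities are the \emph{only} source of free improvement. A \emph{certificate} for a nondegenerate $\nu$ is a valid $h$ such that
\begin{equation}\label{eq:cert}
\sum_jh_j^2\,y_j(\nu)<\infty,\qquad h_{k+1}\ne h_k,\qquad H_h=0\ \text{ on }\ \mathrm{supp}(\nu)\cap[0,\infty).
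\end{equation}

\begin{theorem}\label{thm:char}
Let $\nu$ be a nondegenerate shape.
\begin{enumerate}
\item[(a)] Some safe estimator beats GT along some sequence of shape $\nu$ if and only if $\nu$ has a certificate.
\item[(b)] Let $p^{(n)}$ have shape $\nu$ and $\max_xp^{(n)}_x=O(1/n)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some safe estimator beats GT along $p^{(n)}$.
\item[(ii)] $\liminf_ns_J(p^{(n)})<\infty$ for some fixed $J\ge k+2$.
\item[(iii)] $\MD$ beats GT along $p^{(n)}$.
\end{enumerate}
For $k=0$, they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] There are an integer $L$ and sets $F_n\subset[1/L,L]$ of at most $L$ points such that
\[
\liminf_n\sqrt n\sum_xp^{(n)}_x\,\mathrm{dist}\big(np^{(n)}_x,F_n\big)^L<\infty .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

A shape whose support has a finite accumulation point has no certificate. At such a shape, every estimator that beats GT must lose order $1/n$ somewhere else, however it was found.

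The constants in Theorem~\ref{thm:dom} are small, but free gains need not be. Section~\ref{sec:closed} gives safe closed-form estimators. At the uniform distribution on $n$ classes, their limiting MSE is at most 98\%, 69\% and 31\% of GT's for $k=0,1,2$. At the uniform distribution on $n/k$ classes, the ratio is $O(1/k)$.

\section{Inequalities Between Frequencies}\label{sec:ineq}

Write $P_\lambda(j)=e^{-\lambda}\lambda^j/j!$. A prime, as in $N_x'$, $\Phi'$ and $M_j'$, marks a quantity computed from the first $n-1$ draws.

\textbf{Expected frequencies}. Uniformly in $p$ and $j\le\ln n$, with $y=y(\nu_{n,p})$,
\begin{equation}\label{eq:approx}
f_j/n=y_j+O(\ln n/n),\qquad \E M_j=(j+1)y_{j+1}+O(\ln n/n),
\end{equation}
and the same holds for $\E\Phi_j'$ and $\E M_j'$. Indeed, $jf_j/n$ and $\E M_j$ are $p$-averages of binomial probabilities, while $jy_j$ and $(j+1)y_{j+1}$ are the averages of the corresponding Poisson probabilities. The two probabilities differ by at most $3p_x$, and both are below $1/n$ once $p_x\ge20\ln n/n$.

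\textbf{Tight inequalities}. Suppose that the $np_x$ take values $\lambda_1,\dots,\lambda_L\in[1/L,L]$. Define $h$ by
\begin{equation}\label{eq:levels}
e^{\lambda}H_h(\lambda)=c\,\lambda^k\prod_i(\lambda-\lambda_i)^2 .
\end{equation}
Then $h_k=0$, and we choose $c>0$ so that $h_{k+1}=1$. This $h$ lies in $\mathcal H_J$ for some $J=J(k,L)$, so $s_J(p)=0$.

In the other direction, a nondegenerate $\nu$ has $y_j(\nu)\ge c\lambda_0^j/j!$ for some $c,\lambda_0>0$. By Cauchy-Schwarz, for complex $z$,
\begin{equation}\label{eq:entire}
\sum_j|h_j|\frac{|z|^{j-1}}{j!}\le\Big(\sum_jh_j^2\frac{\lambda_0^{j-1}}{j!}\Big)^{1/2}e^{|z|^2/(2\lambda_0)} .
\end{equation}
So if $h$ is a certificate, then $H_h$ is entire and not identically zero, and its zeros cannot accumulate.

\textbf{Fluctuations}. For a statistic $\Sigma=\sum_xF_x(N_x)$ and $r\in\{2,4\}$,
\begin{equation}\label{eq:ES}
\|\Sigma-\E\Sigma\|_r\le C\sqrt n\,\big\|F_{X_n}(N'_{X_n}+1)-F_{X_n}(N'_{X_n})\big\|_r .
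\end{equation}
This follows from the Burkholder and Minkowski inequalities, since each increment of the Doob martingale has $L^r$ norm at most twice the norm on the right. With Eqn.~(\ref{eq:approx}), it shows that $\sqrt n(\GT-M_k)$ is bounded in $L^4$, uniformly in $p$.

\textbf{Correlation with the error of GT}. Let $W$ be a function of $\Phi$. Given the first $n-1$ draws, let $W_j$ be its value when the last draw falls in a class with $N_x'=j$. Since $\GT=\frac1n\sum_i\ind(N_{X_i}=k+1)$, exchangeability gives $\E[\GT W]=\E[M_k'W_k]$. Therefore
\begin{equation}\label{eq:stein}
\E\big[(\GT-M_k)W\big]=\E\Big[M_k'\Big(W_k-\sum_{j\ge0}M_j'W_j\Big)\Big]+\E\big[(M_k'-M_k)W\big].
\end{equation}
This identity plays the role that integration by parts plays in shrinkage estimation \citep{hudson,stein}. The average over $j$ reflects the dependence between the counts. The next lemma controls it when an inequality is nearly tight.

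\begin{lemma}\label{lem:drift}
For $h\in\mathcal H_J$, $y=y(\nu_{n,p})$ and $0<\delta\le1/2$,
\[
\sum_{j\ge0}(j+1)y_{j+1}(h_{j+1}-h_j)\le\ip hy/\delta+8J^2\delta .
\]
\end{lemma}
\begin{proof}
Let $F(t)=\int\lambda^{-1}\sum_jh_jP_{t\lambda}(j)\,d\nu_{n,p}$. Then $F\ge0$ by validity, $F(1)=\ip hy$, and $F'(1)$ is the left side. For $t\ge1/2$ we have $\lambda\sum_{j\le J}P_{t\lambda}(j)\le2(J+1)$. The second differences of $h$ are at most $4J$ in absolute value, so $|F''(t)|\le16J^2$. Hence $0\le F(1-\delta)\le F(1)-\delta F'(1)+8J^2\delta^2$.
\end{proof}

\section{Two Classes of Safe Estimators}

\subsection{Estimator with Negligible Excess Risk}

Like the method of \citet{lee}, the estimator $\MD$ solves an optimization problem given only the sample. It searches for the valid inequality that the sample comes closest to violating. This is a semidefinite program, because validity asks a polynomial to be nonnegative on a half-line. We now prove its guarantee.

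Fix $J$ with $k+2\le J\le\ln n$, and put $U=U_J$, $u=s_J(p)/J^2$ and $W=\exp(-U-1/\GT)$. Call a quantity \emph{negligible} if it is $O(\exp(-n^{0.095}))$. All estimates below are uniform in $p$ and $J$. We claim that
\begin{equation}\label{eq:oneJ}
\Gain_n\Big(\GT+\frac{W}{8J^2\sqrt n},\,p\Big)\ge\frac{m\,e^{-1/m-u}}{24J^4}-\text{negligible}.
\end{equation}

\textbf{Moments of $U$}. Changing one draw changes $\Phi_j$ by at most $2$, so $\Var\,\Phi_j\le n$. Since $|U-u|\le(J\sqrt n)^{-1}\sum_{j\le J}|\Phi_j-ny_j|$, Eqn.~(\ref{eq:approx}) bounds $\E|U-u|$ by $1+o(1)$. Changing one draw changes $U$ by at most $4/(J\sqrt n)$, so McDiarmid's bound applies. Thus
\begin{equation}\label{eq:mom}
|\E U-u|\le1+o(1),\qquad \E e^{-tU}\le e^{-t\E U+t^2/2}\quad(t>0).
\end{equation}
As $u\ge0$, the fourth moment of $W\le e^{-U}$ is bounded.

\textbf{A typical event}. Let $A$ be the following event for the first $n-1$ draws. Every class with $p_x>n^{-0.9}$ has $N_x'>\ln n$, and for all $j\le\ln n$,
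\[
|\Phi_j'/n-y_j|\le n^{-0.3},\qquad|M_j'-(j+1)y_{j+1}|\le n^{-0.3}.
\]
Then $\Pr(A^c)\le\exp(-cn^{0.1})$. To see this, use Chernoff's bound for the large classes. Then apply McDiarmid's inequality to $\Phi_j'$ and to the part of $M_j'$ that comes from the other classes, whose differences are at most $2n^{-0.9}$. By Cauchy-Schwarz, $A^c$ contributes negligibly to all expectations below.

If $m\le n^{-0.1}$, then $\GT\le2n^{-0.1}$ on $A$. If $s_J>n^{0.1}$, then $u>n^{0.1}/\ln^2n$. In either case Eqn.~(\ref{eq:mom}) shows that both sides of Eqn.~(\ref{eq:oneJ}) are negligible. So assume $m>n^{-0.1}$ and $s_J\le n^{0.1}$. On $A$ we then have $M_k'=(1+o(1))m$, $|M_k-M_k'|\le n^{-0.9}$ and $1/\GT=1/m+o(1)$.

\textbf{The last draw}. Work on $A$. Let $W'$ be the formula for $W$ evaluated at $\Phi'$, let $h^*$ minimize $\ip h{\Phi'}$ over $\mathcal H_J$, and let $\tau=1/(J^2\sqrt n)$. The last draw changes $1/\GT$ by $O(n^{-0.8})=o(\tau)$, and $W=(1+o(1))W'$. A draw from a class with count $k$ raises $\ip h{\Phi'}$ by exactly one, for every $h\in\mathcal H_J$. Hence
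\[
W_k\le W'\exp\big(-\tau+o(\tau)\big).
\]
A draw from a class with count $j$ raises the minimum by at most $h^*_{j+1}-h^*_j$. By Jensen's inequality,
\[
\sum_jM_j'W_j\ge W'\exp\Big(-\tau\sum_{j\le J}M_j'(h^*_{j+1}-h^*_j)-o(\tau)\Big).
\]
On $A$ we have $\ip{h^*}y\le s_J/\sqrt n+2J^2n^{-0.3}\le3J^2n^{-0.3}$. Lemma~\ref{lem:drift} with $\delta=n^{-0.15}$ shows that the sum in the exponent is at most $o(1)$. Insert these bounds in Eqn.~(\ref{eq:stein}), and use $n^{-0.9}=o(m\tau)$ and $\E e^{-U}\ge e^{-\E U}$. We obtain
\[
\sqrt n\,\E\big[(\GT-M_k)W\big]\le-(1-o(1))\frac m{J^2}\,e^{-1/m-\E U}+\text{negligible}.
\]

\textbf{Comparison to GT}. By Eqn.~(\ref{eq:mom}) and $e^{-1/m}\le m/e$,
\[
\E W^2\le(1+o(1))\,e^{2-2/m-2\E U}+\text{negligible}\le(e^2+o(1))\,m\,e^{-1/m-\E U}+\text{negligible}.
\]
Expanding the square, the left side of Eqn.~(\ref{eq:oneJ}) is at least
\[
\frac{m\,e^{-1/m-\E U}}{8J^4}\Big(2-\frac{e^2}8-o(1)\Big)-\text{negligible}.
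\]
This gives Eqn.~(\ref{eq:oneJ}), since $e^2<8$ and $8e<24$. Finally, $\MD$ is a convex combination of the estimators in Eqn.~(\ref{eq:oneJ}), with weights $J^{-2}$, and of $\GT$. The MSE is convex in the estimator. \textbf{Theorem~\ref{thm:dom} follows.}

\subsection{Closed-Form Estimators with Large Gains}\label{sec:closed}

By H\"older's inequality, $j!\,y_j(\nu)$ is log-convex in $j$. \citet{chao} uses inequalities of this type to bound the number of unseen classes, and \citet{houwelingen} uses the resulting monotonicity to improve empirical Bayes rules. We use them to correct a single GT estimate.

For integers $1\le a<b<c$, let $(w_a,w_b,w_c)=(c-b,\,a-c,\,b-a)$ and $w_j=0$ otherwise. Write $t_-=\max(-t,0)$. Omitting terms with $w_j=0$, define
\begin{equation}\label{eq:triple}
C_{a,b,c}=\omega\,\GT\,\frac{w_{k+1}/\Phi_{k+1}-w_k/\Phi_k}{\sum_jw_j^2/\Phi_j}\,\Big(\sum_jw_j\ln(j!\,\Phi_j)\Big)_- .
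\end{equation}
Here $\omega\in[0,1]$ is a continuous function of $\min(\Phi_a,\Phi_b,\Phi_c)/n$ that is $0$ below a fixed $\delta>0$ and $1$ above $2\delta$. The correction acts only when the sample violates log-convexity.

\begin{theorem}\label{thm:closed}
The estimator $\GT+C_{a,b,c}$ is safe. Let $p^{(n)}$ be uniform on $S$ classes with $n/S\to\lambda\in(0,\infty)$, let $y_j=P_\lambda(j)/\lambda$ and $m=(k+1)y_{k+1}$, and suppose $y_a,y_b,y_c>2\delta$. Then
\begin{align*}
n\,\MSE(\GT,p^{(n)})&\to V=(k+1)m+(k+1)(k+2)y_{k+2}-m^2,\\
\Gain_n(\GT+C_{a,b,c},p^{(n)})&\to\frac{m^2\,(w_{k+1}/y_{k+1}-w_k/y_k)^2}{2\sum_jw_j^2/y_j}.
\end{align*}
\end{theorem}
Appendix~\ref{app:proj} contains the proof.

\textbf{Combining two corrections}. We always have $C_{a,k,k+1}\ge0\ge C_{k,k+1,c}$. Their product is nonpositive, so the gain from adding both is at least the sum of the two gains, at every $p$. In particular, adding both is safe. Table~\ref{tab:gains} evaluates Theorem~\ref{thm:closed} at $\lambda=1$.

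\begin{table}[h]\centering
\caption{Limiting MSE of safe estimators relative to GT, for the uniform distribution with $S=n$. Here $eV=(k+2)/k!-1/(e\,k!^2)$.}\label{tab:gains}
\smallskip
\begin{tabular}{cllc}\toprule
$k$&Corrections&$e\times{}$sum of gains&MSE ratio at most\\\midrule
0&$C_{1,2,3}$&$1/30$&0.98\\
1&$C_{1,2,3}$&$25/30$&0.69\\
2&$C_{1,2,3}+C_{2,3,4}$&$25/30+49/100$&0.31\\
3&$C_{2,3,4}+C_{3,4,5}$&$36/100+81/444$&0.35\\
4&$C_{3,4,5}+C_{4,5,6}$&$49/444+121/2448$&0.36\\\bottomrule
\end{tabular}
\end{table}

\begin{corollary}
For each $k\ge4$ there is a safe estimator whose limiting MSE, at uniform distributions with $n/S\to k$, is at most $C/k$ times that of GT. The constant $C$ is absolute.
\end{corollary}
\begin{proof}
Let $l=\lfloor\sqrt k\rfloor$ and add $C_{k-l,k,k+1}+C_{k,k+1,k+l+1}$ to GT, with $\delta$ small enough. We have $y_{k+1}=y_kk/(k+1)$, and both $y_{k-l}$ and $y_{k+l+1}$ are at least a constant times $y_k$. Each limiting gain is therefore
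\[
\frac{k^2(2l+1)^2(1+O(1/k))}{4l^2+4l+O(1)}\,y_k=k^2y_k\,(1+O(1/k)).
\]
On the other hand, $V=k^2y_k(2+1/k-y_k)$ and $y_k\le1/k$.
\end{proof}

\section{Limits of Safe Estimation}\label{sec:limits}

We state the converse at a general scale, so that it also covers heavy tails, where only $o(n)$ classes are observed. Let $\mathcal D(q)=\sum_x\min(1,nq_x)$. This is the expected number of observed classes up to a constant factor. The definitions of $y_j(\nu)$ and of a certificate also apply to the possibly infinite measures below.

\begin{theorem}\label{thm:conv}
Let $n^{c}\le D=D_n\le n$ for some $c>0$. Suppose that $\mathcal D(p^{(n)})\le D$ and that $(n/D)\,\nu_{n,p^{(n)}}$ converges vaguely on $[0,\infty)$ to a nondegenerate $\nu$. Suppose that an estimator $\hat M$ satisfies, for some $\gamma>0$,
\begin{align}
\MSE(\hat M,q)&\le\MSE(\GT,q)+o(D/n^2)&&\text{uniformly over }\mathcal D(q)\le2D,\label{eq:H1}\\
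\MSE(\hat M,p^{(n)})&\le\MSE(\GT,p^{(n)})-\gamma D/n^2&&\text{for infinitely many }n.\label{eq:H2}
\end{align}
Then $\nu$ has a certificate.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. We try to change the population so that many multiples of $\sqrt D$ classes move between counts $k$ and $k+1$, in either direction, while the rest of the expected profile stays almost fixed. If this is possible, a differential inequality forces $\hat M$ to agree with GT. If it is not, a separating hyperplane gives the certificate. The case $D=n$ is the necessity in Theorem~\ref{thm:char}(a). Appendix~\ref{app:rest} proves the remaining parts.

\textbf{Benchmark distributions}. \citet{lee} use six families on $S$ classes. Let $n/S$ converge in $(0,\infty)$. The uniform and half-and-half distributions have one and two levels, so $\MD$ beats GT on both. The Zipf distribution with exponent $1/2$ has a shape with a density, and so, almost surely, do the two Dirichlet families. No safe estimator beats GT on these three. The Zipf distribution with exponent $1$ has the degenerate shape $\delta_\infty$, and our characterization does not cover it.

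\textbf{Power laws}. For a fixed heavy-tailed distribution, the conclusion takes a multiplicative form.

\begin{corollary}
Let $p_x\sim cx^{-s}$ with $s>1$, and let $k=0$. If $\MSE(\hat M,q)\le(1+o(1))\MSE(\hat M_0^G,q)+O(n^{-2})$ uniformly in $q$, then $\MSE(\hat M,p)/\MSE(\hat M_0^G,p)\to1$.
\end{corollary}
\begin{proof}
Take $D=\mathcal D(p)$. The number of classes with $np_x>\lambda$ is asymptotic to $(cn/\lambda)^{1/s}$. So $D$ is asymptotic to a multiple of $n^{1/s}$, and $\nu$ has a positive density and no certificate. By Eqns.~(\ref{eq:approx}) and (\ref{eq:ES}), GT has MSE $O(D/n^2)$ when $\mathcal D(q)\le2D$. Hence Eqn.~(\ref{eq:H1}) holds, and Eqn.~(\ref{eq:H2}) must fail for every $\gamma$. The exact risk formula of \citet[Eqn.~(6)]{rajaraman} gives
\[
\MSE(\hat M_0^G,p)\ge\sum_xp_x^2(1-p_x)^n+\frac{f_1}{n^2}-\frac{\E[\Phi_1(\Phi_1-1)]}{n^2(n-1)}\ge\sum_xp_x^2(1-p_x)^n,
\]
and the last sum has order $D/n^2$.
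\end{proof}

\textbf{Infinitely many levels}. Sampling with replacement from a corpus of $n/a$ items gives shapes supported on $\{a,2a,\dots\}$. Both outcomes occur here. If $a>2\pi$, then $e^\lambda H_h=\lambda^{k-2}\sin^2(\pi\lambda/a)$ has exponential type below one, so $h$ is bounded and is a certificate. If $a<2$ and $\nu(\{ia\})\ge ci^{-C}$ for all $i\ge1$, there is no certificate. Indeed, Eqn.~(\ref{eq:cert}) would force $h_j$ to grow at most polynomially, so $e^zH_h(z)$ would have exponential type at most one. By Jensen's formula, double zeros at all points $ia$ require type at least $2/a$.

\section{Discussion}

\textbf{Distribution-specific estimation}. The aim of \citet{lee} can be met with a guarantee: the sample can select a correction that sometimes helps and essentially never hurts. Theorem~\ref{thm:char} limits where this can happen. At a shape with a density, a first-order gain amounts to prior knowledge and is paid for at other distributions. Our results concern large $n$ and do not contradict measurements at small sample sizes.

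\textbf{What remains open}. We do not determine the largest safe gain. The estimator $\MD$ has the strong guarantee but very small constants, while the closed-form estimators have larger gains but are shown to be safe only to first order. When $n\max_xp_x$ is unbounded, we characterize shapes and not individual sequences, and the estimator that we construct may depend on the shape.

\appendix

\section{Computing the Gain from One Inequality}\label{app:proj}

We need a joint normal limit of the kind proved for $\hat M_0^G$ by \citet{esty83}.

\begin{lemma}\label{lem:clt}
Let $p^{(n)}$ have shape $\nu$, and put $y=y(\nu)$ and $m=m(\nu)$. Let $h$ be finitely supported and valid, with $\ip hy=0$. Then $\big(\sqrt n(\GT-M_k),\ \ip h{\Phi-f}/\sqrt n\big)$ converges in law to a centered normal vector with variances $V$ (as in Theorem~\ref{thm:closed}) and $\sigma^2$ and covariance $\kappa$, where
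\begin{equation}\label{eq:kappa}
\sigma^2=\sum_jh_j^2y_j,\qquad\kappa=(k+1)y_{k+1}(h_{k+1}-h_k).
\end{equation}
Moreover, $n\,\MSE(\GT,p^{(n)})\to V$.
\end{lemma}
\begin{proof}
For real $\alpha,\beta$, let $F_\lambda(j)=\alpha[(k+1)\ind(j=k+1)-\lambda\ind(j=k)]+\beta h_j$. We study $\sum_xF_{np_x}(N_x)$. By Eqn.~(\ref{eq:ES}), the classes with $np_x>B$ contribute a variance of at most $n\eta_B$, where $\eta_B\to0$ as $B\to\infty$. So we first drop them, for some $B$ that is not an atom of $\nu$.

Let $\Sigma_t$ be the remaining sum after $t$ draws, and let $N\sim\mathrm{Poisson}(n)$ be independent of the draws. Then $\Sigma_N$ is a sum of independent, uniformly bounded variables. Hence $(\Sigma_N-\E\Sigma_N)/\sqrt n$ is asymptotically normal with variance $\int_{[0,B]}\lambda^{-1}\Var_{P_\lambda}(F_\lambda)\,d\nu$.

The increments $\Sigma_{t+1}-\Sigma_t$ are bounded. Their conditional means given the past have variance $O(1/n)$ by Eqn.~(\ref{eq:ES}). Uniformly in $|t-n|\le n^{2/3}$, these conditional means converge in $L^2$ to
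\[
c=\int_{[0,B]}\sum_jP_\lambda(j)\big(F_\lambda(j+1)-F_\lambda(j)\big)\,d\nu .
\]
Thus $\Sigma_N=\Sigma_n+c(N-n)+o_P(\sqrt n)$. As $\Sigma_n$ and $N$ are independent, dividing characteristic functions shows that $\Sigma_n$ is asymptotically normal, with the limiting variance reduced by $c^2$. We may center it at its own mean because its variance is $O(n)$.

Now let $B\to\infty$. The function $H_h\ge0$ vanishes $\nu$-almost everywhere on $[0,\infty)$, hence so does $\lambda H_h'$. Therefore $c\to\alpha m+\beta\int(\lambda H_h)'\,d\nu=\alpha m$. The Poisson variance tends to $\alpha^2(V+m^2)+2\alpha\beta\kappa+\beta^2\sigma^2$. The bias of GT is $o(n^{-1/2})$ by Eqn.~(\ref{eq:approx}). Second moments converge because fourth moments are bounded.
\end{proof}

For a normal mean restricted to a half-space, projection improves the estimate of each linear functional \citep{rueda}. The next lemma transfers this fact to our problem.

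\begin{lemma}\label{lem:proj}
Let $J\ge k+1$ and let $\Delta$ be a $C^1$ function on an open set $O\subset\mathbb R^J$. For $y\in O$, define $\kappa(y)$ and $\sigma^2(y)$ by Eqn.~(\ref{eq:kappa}) with $h=\nabla\Delta(y)$, and assume $\sigma^2>0$. Assume that every shape $\nu$ with $y=(y_j(\nu))_{j\le J}\in O$ has $\Delta(y)\ge0$, and that in case of equality $h=\nabla\Delta(y)$ is valid and $\ip hy=0$. Let $\omega:[0,1]^J\to[0,1]$ be continuous with support in $O$, and let $Y=(\Phi_j/n)_{j\le J}$. Then
\[
\hat M=\GT+\omega(Y)\frac{\kappa(Y)}{\sigma^2(Y)}\Delta(Y)_-
\]
is safe. If $p^{(n)}$ has shape $\nu$, $\omega(y(\nu))=1$ and $\sqrt n\,\Delta(y(\nu_{n,p^{(n)}}))\to0$, then the gain tends to $\kappa^2/(2\sigma^2)$, evaluated at $y(\nu)$.
\end{lemma}
\begin{proof}
By compactness it suffices to consider sequences with a shape $\nu$. Let $y^n=y(\nu_{n,p^{(n)}})\to y$. If $y\notin\mathrm{supp}(\omega)$ or $\Delta(y)>0$, the correction is bounded and is zero outside an event of exponentially small probability, so the gain tends to zero.

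Otherwise pass to a subsequence with $\sqrt n\Delta(y^n)/\sigma\to t\in[0,\infty]$. The correction is at most $C|Y-y^n|$ in absolute value, so $\sqrt n$ times the correction is bounded in $L^4$. If $t=\infty$, it tends to zero in probability, and the gain tends to zero. If $t<\infty$, let $\zeta$ be standard normal. Lemma~\ref{lem:clt}, the delta method and Gaussian integration by parts show that the gain tends to
\[
\frac{\kappa^2}{\sigma^2}\Big[2\omega\Pr(\zeta>t)-\omega^2\,\E(t+\zeta)_-^2\Big].
\]
Finally, $\E(t+\zeta)_-^2=\Pr(\zeta>t)-t\,\E(t+\zeta)_-\le\Pr(\zeta>t)$, with equality at $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Take $\Delta(y)=\sum_jw_j\ln(j!\,y_j)$ on $O=\{y_a,y_b,y_c>0\}$. By H\"older's inequality, $\Delta(y(\nu))\ge0$. Equality holds exactly when $\lambda^{a-1}e^{-\lambda}d\nu$ is a point mass at some $\lambda_0>0$, and in particular at every uniform distribution. In that case $h_j=w_j/y_j$ makes $H_h$ a positive multiple of $e^{-\lambda}\sum_jw_j(\lambda/\lambda_0)^{j-1}$. This is nonnegative by the weighted AM-GM inequality, and $\ip hy=\sum_jw_j=0$. Apply Lemmas~\ref{lem:clt} and~\ref{lem:proj}.
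\end{proof}

\section{Extracting a Certificate from a Safe Estimator}\label{app:conv}

This section proves Theorem~\ref{thm:conv}. A \emph{population} is a summable family of positive numbers $\lambda_x$. Its counts are independent $\mathrm{Poisson}(\lambda_x)$ variables. Let $\ee_j$ be the $j$-th unit vector, $\ee_0=0$, and $\dd=\ee_{k+1}-\ee_k$. For a measure $\mu$, let $(P\mu)_j=\int P_\lambda(j)\,d\mu$ for $j\ge1$.

\subsection{Resampling a small fraction of the classes}

The following lemma lets us replace a fixed population by a random one. Its proof uses the Charlier-Parseval method \citep{zacharovas}. \citet{han} use a related complex Gaussian computation for permutation mixtures.

\begin{lemma}\label{lem:resample}
Let all $\lambda_x\le B$. Delete each class independently with probability $\varepsilon$, and add new classes from a Poisson process with intensity $\varepsilon\sum_x\delta_{\lambda_x}$. This changes the law of the profile by at most $C_B\,\varepsilon$ in total variation, where $C_B$ depends only on $B$.
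\end{lemma}
\begin{proof}
By taking limits, it suffices to treat finitely many classes and finitely many coordinates $j\ge1$. Let $g_j=\sum_xP_{\lambda_x}(j)$, and let $\Pi$ be the product of the laws $\mathrm{Poisson}(g_j)$. Both profile laws have bounded densities with respect to $\Pi$.

For $F\in L^2(\Pi)$, put $\Gamma_F(t)=\E_\Pi[F\prod_j(1+t_j)^{\Phi_j}e^{-t_jg_j}]$. Let the $t_j$ be independent circular complex Gaussians with $\E|t_j|^2=1/g_j$. Then $\|F\|^2_{L^2(\Pi)}=\E|\Gamma_F(t)|^2$. Indeed, $(1+t)^\Phi e^{-tg}=\sum_rc_r(\Phi)t^r/r!$, where the Charlier polynomials $c_r$ form an orthogonal basis with squared norms $r!\,g^r$, and the monomials $t^r$ are orthogonal with squared norms $r!/g^r$.

Let $z_x=\sum_jP_{\lambda_x}(j)t_j$. The original law has transform $\Gamma(t)=\prod_x(1+z_x)e^{-z_x}$, and the resampled law has transform $\Gamma((1-\varepsilon)t)$. Since $|(1+z)e^{-z}|^2\le e^{|z|^2}$,
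\[
\E|\Gamma(\varrho t)|^2\le\E\exp\Big(\varrho^2\sum_x|z_x|^2\Big)=\det(I-\varrho^2K)^{-1}\qquad\text{if }\varrho^2\|K\|<1 .
\]
Here $K$ is the matrix of the form $\sum_x|z_x|^2$ in the variables $\sqrt{g_j}\,t_j$. By Cauchy-Schwarz, $\|K\|\le1-e^{-B}$. Also $\mathrm{tr}\,K\le\sum_j\max_xP_{\lambda_x}(j)\le e^B$. So for some $\varrho=\varrho(B)>1$, the right side is bounded in terms of $B$ alone.

The homogeneous parts $\Gamma_r$ of $\Gamma$ are orthogonal, so $\sum_r\varrho^{2r}\E|\Gamma_r|^2$ is bounded in terms of $B$. The squared $L^2(\Pi)$ distance between the two densities is
\[
\sum_r\big(1-(1-\varepsilon)^r\big)^2\,\E|\Gamma_r|^2\le\varepsilon^2\sum_rr^2\,\E|\Gamma_r|^2\le C_B^2\varepsilon^2 .\qedhere
\]
\end{proof}

\subsection{Passing to Poisson counts}

We restrict $n$ to the values in Eqn.~(\ref{eq:H2}), and we may assume $\hat M\in[0,1]$. Let $n_+=n+n^{2/3}$. Call a population \emph{regular} if its total $\Lambda=\sum_x\lambda_x$ satisfies $|\Lambda-n_+|\le n^{0.6}$ and if $\sum_x\min(1,\lambda_x)\le2D$.

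Given the counts of a population, put the observations in random order. Let $Z$ be $(n/\sqrt D)(\hat M-\GT)$, computed from the first $n$ observations, and let $Z=0$ if there are fewer. Then $|Z|\le n$. Since $\hat M$ ignores names, $Z$ is a function of the full profile and of independent randomness. Put
\[
\xi=D^{-1/2}\sum_x\big[(k+1)\ind(N_x=k+1)-\lambda_x\ind(N_x=k)\big].
\]
The summands are independent and centered, and $\E\xi^4\le C$ for regular populations.

\begin{lemma}\label{lem:poisson}
Uniformly over regular populations, with $q_x=\lambda_x/\Lambda$, we have $\E Z^2\le C$ and
\[
\E[Z^2+2Z\xi]=\frac{n^2}D\big[\MSE(\hat M,q)-\MSE(\GT,q)\big]+o(1).
\]
\end{lemma}
\begin{proof}
The observations are the first $N\sim\mathrm{Poisson}(\Lambda)$ terms of an independent sequence from $q$. As $\Pr(N<n)\le\exp(-cn^{1/3})$, we may replace $N$ by $\max(N,n)$. Let $\xi_0=(n/\sqrt D)(\GT-M_k)$, computed from $X^n$. We have $\mathcal D(q)\le2D$. By Eqns.~(\ref{eq:approx}) and (\ref{eq:ES}), $\E\xi_0=o(1)$ and $\E\xi_0^2\le C$. Then Eqn.~(\ref{eq:H1}) gives $\E Z^2\le C$.

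The difference $\E[\xi\mid X^n]-\xi_0$ has mean $o(1)$ and has the form $D^{-1/2}\sum_xF_x(N_x)$, with counts taken in $X^n$. A class $x$ is drawn again after time $n$ with probability at most $Cn^{2/3}q_x$. Hence $|F_x(j)|\le Cn^{-1/3}(1+nq_x)^2\,\ind(j\le k+1)$. By Eqn.~(\ref{eq:ES}), the difference has variance $O(n^{-2/3})$. So $\E[Z\xi]=\E[Z\xi_0]+o(1)$.
\end{proof}

\subsection{A path of random populations}

From now on $\lambda_x=n_+p^{(n)}_x$. Constants $C$ depend only on $k$ and $\nu$. We choose a large $T$, then a large $B$, then a small $\varepsilon$, and finally any $J\ge k+1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all of these fixed.

Call $x$ \emph{light} if $\lambda_x\le B$ and \emph{heavy} otherwise. Let $G=\sum_{x\text{ light}}\delta_{\lambda_x}$ and $\bar y=PG/D$. We take $B$ not to be an atom of $\nu$, so that $\bar y_j\to y_j^B:=y_j(\nu|_{[0,B]})$. For large $B$ and $n$, the following hold.
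\begin{itemize}
\item $m_B:=(k+1)y^B_{k+1}\ge m(\nu)/2$.
\item $\bar y_j\ge c\lambda_0^j/j!$ for all $j$, with $c,\lambda_0>0$ depending only on $\nu$. In particular, $\sum_jP_\lambda(j)^2/\bar y_j=O(1)$ uniformly in $\lambda\le B$.
\item The heavy classes, of which there are at most $2D$, contribute a part of $\xi$ with $L^2$ norm at most $T^{-2}$.
\end{itemize}
Choose $\varepsilon\le1/4$ with $C_B\varepsilon\le1/T$. For light $x$ and $j\ge1$, let $\rho_x(j)=(1-\varepsilon)P_{\lambda_x}(j)$. Define
\[
A_j(h)=\frac1D\sum_{x\text{ light}}\rho_x(j)\big(h_j-\ip{\rho_x}h\big),\qquad
\|h\|^2=\sum_{j\le J}\frac{A_j(h)^2}{\bar y_j}+\frac\varepsilon2\sum_{j\ge1}\bar y_jh_j^2 .
\]
Since $\sum_ju_jA_j(h)$ is a sum of covariances, Cauchy-Schwarz bounds the first sum in $\|h\|^2$ by $\sum_j\bar y_jh_j^2$. So $\|\cdot\|$ is an equivalent Hilbert norm on $\ell^2(\bar y)$. Let $\|\cdot\|_*$ be the dual norm.

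We say that \emph{a path exists} at $n$ if, for both signs, there is a finite measure $\mu_\pm\ge0$ on $(0,B]$ with
\begin{equation}\label{eq:path}
P\mu_\pm=\tfrac\varepsilon2D\,\bar y+\sqrt D\,(\pm T\dd+r_\pm),\qquad\|r_\pm\|_*\le1/T .
\end{equation}
Suppose that this is so. For $|\theta|\le T$, with $\pm$ the sign of $\theta$, form a random population as follows. Keep the heavy classes. Delete each light class independently with probability $\varepsilon$. Add classes from a Poisson process with intensity
\[
\mu_\theta=\Big(\varepsilon-\frac{\varepsilon|\theta|}{2T}\Big)G+\frac{|\theta|}T\mu_\pm .
\]
Write $\E_\theta$ for the expectation over the population and its counts. The added classes contribute independent Poisson variables to the coordinates of the profile, with means
\[
a(\theta)=P\mu_\theta=\varepsilon D\bar y+\sqrt D\big(\theta\dd+|\theta|r_\pm/T\big)\ \ge\ \tfrac\varepsilon2D\bar y .
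\]

By Cauchy-Schwarz, $\sum_jj|r_{\pm,j}|=O(1)$. So $\Lambda$ has mean $n_++O(\sqrt D)$ and variance $O(D)$. The added classes contribute to $\sum\min(1,\lambda)$ a mean of at most $2\sum_ja_j\le(1/2+o(1))D$. By Bernstein's inequality, the population is regular except with probability smaller than every power of $n$. Lemma~\ref{lem:poisson} and Eqn.~(\ref{eq:H1}) now give, uniformly in $\theta$,
\begin{equation}\label{eq:safe}
\E_\theta Z^2\le C,\qquad\E_\theta\xi^2\le C,\qquad\E_\theta[Z^2+2Z\xi]\le o(1).
\end{equation}

\begin{lemma}\label{lem:grad}
Suppose that a path exists, and let $W=Z$ or $W=\min(|Z|,1)$. For large $n$ and all $0<|\theta|<T$,
\[
\Big|\E_\theta[W\xi]-m_B\frac{d}{d\theta}\E_\theta W\Big|\le\frac C{T^2}.
\]
\end{lemma}
\begin{proof}
Let $\nabla_jW=W(\Phi+\ee_j)-W(\Phi)$ and $\beta_j=\sqrt D\,\E_\theta\nabla_jW$. Bessel's inequality for the Charlier polynomials of degrees one and two in the added Poisson variables gives \citep[cf.][]{last}
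\begin{equation}\label{eq:bessel}
\sum_ja_j(\E_\theta\nabla_jW)^2+\frac12\sum_{i,j}a_ia_j(\E_\theta\nabla_i\nabla_jW)^2\le\E_\theta W^2 .
\end{equation}
In particular, $\frac\varepsilon2\sum_j\bar y_j\beta_j^2\le C$.

\emph{Removing one class.} For light $x$, let $\E^x_\theta$ and $\beta^x$ be defined conditionally on the deletion of $x$. Eqn.~(\ref{eq:bessel}) also holds for $\E^x_\theta$, and $\E^x_\theta W^2\le C/\varepsilon$. We have
\[
\beta_j-\beta_j^x=\sqrt D\sum_i\rho_x(i)\,\E^x_\theta\nabla_i\nabla_jW .
\]
Each vector $u\in\{\ee_1,\dots,\ee_J,\rho_x\}$ satisfies $\sum_ju_j^2/a_j=O(1/D)$. By Cauchy-Schwarz, for these $u$ and uniformly in $x$,
\begin{equation}\label{eq:remove}
\ip u{\beta-\beta^x}=O(D^{-1/2}).
\end{equation}

\emph{The norm of $\beta$.} Set $N_x=0$ for a deleted class. For light $x$ and $j\ge1$,
\[
\Cov_\theta\big(W,\ind(N_x=j)\big)=D^{-1/2}\rho_x(j)\big(\beta_j^x-\ip{\rho_x}{\beta^x}\big).
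\]
Let $u$ be supported on $\{1,\dots,J\}$ with $\sum_j\bar y_ju_j^2\le1$. The statistic $D^{-1/2}\sum_{x\text{ light}}u_{N_x}$ has variance at most one. By Eqn.~(\ref{eq:remove}), its covariance with $W$ is $\sum_ju_jA_j(\beta)+o(1)$. Taking the supremum over $u$ bounds the first sum in $\|\beta\|^2$. Thus $\|\beta\|\le C$.

\emph{The derivative.} Differentiating in the Poisson means gives
\[
\frac d{d\theta}\E_\theta W=\sum_ja_j'(\theta)\,\E_\theta\nabla_jW=\ip\dd\beta\pm\ip{r_\pm}\beta/T .
\]
The last term is at most $C/T^2$ in absolute value.

\emph{The correlation with $\xi$.} Recall that $\lambda P_\lambda(k)=(k+1)P_\lambda(k+1)$. Conditioning on its count, a light class $x$ contributes $(k+1)\rho_x(k+1)\ip\dd{\beta^x}/D$ to $\E_\theta[W\xi]$. By Mecke's formula, the added classes contribute $(k+1)a_{k+1}\ip\dd\beta/D$. By Eqn.~(\ref{eq:remove}), these contributions sum to $m_B\ip\dd\beta+o(1)$. The heavy classes contribute at most $C/T^2$ in absolute value.
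\end{proof}

\subsection{A path contradicts the gain}

This step follows the admissibility arguments of \citet{hodges} and \citet{hajek}. Suppose that a path exists for a large $n$. Let $v(\theta)=\E_\theta Z^2$ and $b(\theta)=\E_\theta Z$. By Eqn.~(\ref{eq:safe}) and Lemma~\ref{lem:grad},
\[
v+2m_Bb'\le C/T^2 .
\]
Multiply by $w^2$, where $w(\theta)=1-|\theta|/T$, and integrate by parts over $[-T,T]$. As $b^2\le v$,
\[
\int vw^2\le4m_B\int|b|\,w\,|w'|+\frac CT\le\frac12\int vw^2+8m_B^2\int w'^2+\frac CT .
\]
Hence $\int vw^2\le C/T$, and some $\theta\in[0,T^{-1/2}]$ has $v(\theta)\le CT^{-1/2}$.

Let $W=\min(|Z|,1)$. At this $\theta$ we have $\E_\theta W\le CT^{-1/4}$. By Lemma~\ref{lem:grad}, the derivative of $\E_\theta W$ is bounded by $C$, so $\E_0W\le CT^{-1/4}$. By Lemma~\ref{lem:resample}, applied to the light classes, also $\E W\le CT^{-1/4}$ under the fixed population $(\lambda_x)$.

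Pointwise, $-Z^2-2Z\xi\le(\xi^2+2|\xi|)W$. So Eqn.~(\ref{eq:H2}), Lemma~\ref{lem:poisson} and Cauchy-Schwarz give
\[
\gamma\le\E\big[(\xi^2+2|\xi|)W\big]+o(1)\le CT^{-1/8}+o(1).
\]
Fix $T=T(\gamma,k,\nu)$ so large that this is false. Then, for all choices of $B$, $\varepsilon$ and $J$ as above, no path exists once $n$ is large.

\subsection{Separation}\label{app:sep}

For large $n$ and one of the two signs, the point $\frac\varepsilon2\sqrt D\,\bar y\pm T\dd$ therefore has $\|\cdot\|_*$-distance at least $1/T$ from the convex cone of all $P\mu$, where $\mu\ge0$ is a finite measure on $(0,B]$. By separation, there is an $h$ with $\|h\|=1$ that is nonnegative on the cone and at most $-1/T$ at the point. The first property says that $H_h\ge0$ on $[0,B]$, so $\ip h{\bar y}\ge0$. The second gives
\[
T|\ip h\dd|\ge\frac1T+\frac\varepsilon2\sqrt D\,\ip h{\bar y}.
\]
After rescaling, we obtain $h=h^{(n)}$ with $H_h\ge0$ on $[0,B]$ and
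\begin{equation}\label{eq:sep}
|h_{k+1}-h_k|=1,\qquad\|h\|\le T^2,\qquad
\ip h{\bar y}=\frac1D\sum_{x\text{ light}}\lambda_xH_h(\lambda_x)\le\frac{2T}{\varepsilon\sqrt D}.
\end{equation}
It follows that $A_j(h)=(1-\varepsilon)\bar y_jh_j+O(D^{-1/2})$.

We take three limits along subsequences. In each of them $\sum_jh_j^2\lambda_0^j/j!$ stays bounded. By Eqn.~(\ref{eq:entire}), we may thus assume that $h$ converges coordinatewise and that $H_h$ converges locally uniformly on $\mathbb C$.

First let $n\to\infty$. The limit has $|h_{k+1}-h_k|=1$, $H_h\ge0$ on $[0,B]$, $\int_{[0,B]}H_h\,d\nu=0$, and
\[
\sum_{j\le J}y_j^Bh_j^2\le4T^4,\qquad\sum_{j\ge1}y_j^Bh_j^2\le2T^4/\varepsilon .
\]
Next let $J\to\infty$, with $\varepsilon$ fixed. This gives $\sum_{j\ge1}y_j^Bh_j^2\le4T^4$. Finally let $B\to\infty$. Since $T$ does not depend on $B$, the limit is valid and satisfies Eqn.~(\ref{eq:cert}). This proves Theorem~\ref{thm:conv}.\qed

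\section{Completing the Characterization}\label{app:rest}

\subsection{Sufficiency in Theorem~\ref{thm:char}(a)}

Let $h$ be a certificate for $\nu$, and let $Q(z)=e^zH_h(z)$. The support of $\nu$ has finitely many points in each bounded interval. Let $\nu^B$ be $\nu$ with its mass above $B$ moved to $\infty$. We claim that for large $B$ there is a finitely supported certificate $h^B$ for $\nu^B$ such that
\begin{equation}\label{eq:ratio}
\big(h^B_{k+1}-h^B_k\big)^2\Big/\sum_j(h_j^B)^2\,y_j(\nu^B)\ \ge\ c>0,
\end{equation}
with $c$ independent of $B$.

If $\mathrm{supp}(\nu)\cap[0,\infty)$ is finite, use Eqn.~(\ref{eq:levels}) with the positive support points. That polynomial vanishes at $0$ if $k\ge1$. If $k=0$, then $0\notin\mathrm{supp}(\nu)$, because $H_h(0)=h_1\ne0$.

Otherwise, Eqn.~(\ref{eq:entire}) applies with arbitrarily large $\lambda_0$, so $|Q(z)|\le e^{o(|z|^2)}$ as $|z|\to\infty$. Write $Q=\pi R$, where $\pi$ is the monic polynomial whose roots are the zeros of $Q$ in $[0,B]$, with multiplicity. Both factors are nonnegative on $[0,\infty)$. Let $R=\sum_jr_jz^j$ and $R^*(u)=\sum_j|r_j|u^j$. Cauchy's estimates give $R^*(u)\le e^{o(u^2)}$. Let $R_l$ be the Taylor polynomial of degree $l$, let $u_l=2\sqrt{Bl}$, and put
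\[
\tilde R_l(z)=R_l(z)+R^*(2u_l)\big(2^{-l}+(z/u_l)^l\big).
\]
On $[0,u_l]$ we have $|R-R_l|\le2^{-l}R^*(2u_l)$. For $z>u_l$ we have $|R_l(z)|\le(z/u_l)^lR^*(u_l)$. So $\tilde R_l\ge0$ on $[0,\infty)$.

Moreover, $\sup_z|z/u_l|^le^{-|z|^2/(8B)}=e^{-l/2}$ and $R^*(2u_l)\le e^{o(l)}$. Also $R_l\to R$ locally uniformly, with $|R-R_l|\le R^*(|z|)$. Hence
\[
\eta_l:=\sup_{z\in\mathbb C}|\pi\tilde R_l-Q|\,e^{-|z|^2/(4B)}\to0 .
\]
By Cauchy's estimates, the coefficient of $z^i$ in $\pi\tilde R_l-Q$ is at most $\eta_l(e/(2Bi))^{i/2}$ in absolute value (at most $\eta_l$ for $i=0$). Define $\tilde h$ by $e^zH_{\tilde h}=\pi\tilde R_l$. Since $y_{i+1}(\nu^B)\le B^i/(i+1)!$,
\[
\sum_j(\tilde h_j-h_j)^2\,y_j(\nu^B)\le\eta_l^2\Big(1+\sum_{i\ge1}(i+1)!\,\big(e/(2i)\big)^i\Big)\to0 .
\]
For large $l$, the choice $h^B=\tilde h$ satisfies Eqn.~(\ref{eq:ratio}).

For fixed $B$, build a sequence of shape $\nu^B$. For each atom $\lambda\in(0,B]$, take $\lfloor n\nu(\{\lambda\})/\lambda\rfloor$ classes of probability $\lambda/n$. Spread the mass $\nu(\{0\})$ over classes of probability at most $n^{-2}$, and give the remaining mass to one class. Then $\ip{h^B}{y(\nu_{n,p})}=O(1/n)$.

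Apply Lemma~\ref{lem:proj} with $\Delta(y)=\ip{h^B}y$ on a neighborhood of $y(\nu^B)$. It gives a safe estimator whose limiting gain along this sequence is at least $c\,m(\nu^B)^2/2$. Now let $B=B_n\to\infty$ slowly enough. The resulting estimator is safe, the resulting sequence has shape $\nu$, and the gain stays bounded away from zero.\qed

\subsection{Proof of Theorem~\ref{thm:char}(b)}

Theorem~\ref{thm:dom} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(i), since $m(\nu)>0$.

Assume (i). Apply Appendix~\ref{app:conv} with $D=n$ and with $B$ so large that all $\lambda_x=n_+p_x^{(n)}\le B-1$. Let $h^{(n)}$ be as in Eqn.~(\ref{eq:sep}), and let $Q_n=e^zH_{h^{(n)}}$. Along a subsequence, $Q_n\to Q$ locally uniformly. Since $|h_{k+1}-h_k|=1$ in the limit, $Q$ vanishes at $0$ to some order $r\in\{0,\dots,k\}$.

Take a disc centered at $0$, of radius larger than $B$, with no zero of $Q$ on its boundary. By Hurwitz's theorem, the number of zeros of $Q_n$ in the disc is eventually constant. By the minimum modulus principle, $|Q_n(z)|\ge c\prod_i|z-z_i|$ on the disc, where the product runs over these zeros.

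Let $\pi_n$ be the monic polynomial with these zeros, omitting the real zeros that are at least $B$. Its nonreal roots come in conjugate pairs. Its positive roots have even multiplicity, because $Q_n\ge0$ on $[0,B]$. Hence $\pi_n\ge0$ on $[0,\infty)$, and $\pi_n\le Q_n/c$ on $[0,B-1]$. By Eqn.~(\ref{eq:sep}),
\begin{equation}\label{eq:poly}
\sum_xp_x^{(n)}\,\pi_n\big(n_+p_x^{(n)}\big)=O(n^{-1/2}).
\end{equation}
Along a further subsequence, $\pi_n$ converges to a polynomial whose lowest term is a positive multiple of $z^r$. Define $\tilde h$ by $e^zH_{\tilde h}(z)=z^{k-r}\pi_n(n_+z/n)$. Then $\tilde h$ is valid, has bounded length and entries, and $\tilde h_{k+1}-\tilde h_k$ has a positive limit. After normalization it lies in $\mathcal H_J$ for a fixed $J$, and Eqn.~(\ref{eq:poly}) gives (ii).

Now let $k=0$. Then $r=0$, so the roots $z_i$ of $\pi_n$ stay away from $0$. Let $F_n$ consist of the points $|z_i|n/n_+$. Since $|\lambda-z|\ge\big|\lambda-|z|\big|$ for $\lambda\ge0$, Eqn.~(\ref{eq:poly}) gives (iv) for a large enough $L$. Conversely, under (iv), the polynomial $\prod_{\ell\in F_n}(1-\lambda/\ell)^{2L}$ defines an element of $\mathcal H_J$ for a fixed $J$. On bounded intervals it is $O(\mathrm{dist}(\lambda,F_n)^L)$, which gives (ii).\qed

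\end{document}
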